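# Social optimization in noncooperative games without strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator chooses an intervention, the players of a game respond with a Nash equilibrium (NE), and the regulator wants to minimize the sum of their costs. Du, Meng and Hu proved a sublinear rate for a zeroth-order method when the game is strongly monotone. Their bound, like the faster ones that follow from later work on Lipschitz optimization, diverges as the modulus of strong monotonicity tends to zero. This paper requires strong monotonicity only along directions that the regulator cannot price, and requires none when every action is priced. The NE may then be nonunique and the social cost discontinuous. The main tool is a stability theorem: under a Gaussian perturbation of the prices, the points with equilibrium residual at most $r$ form a set of expected diameter $O(r)$, with sharp dependence on the dimension. Consequently, a $(\delta,\epsilon)$-stationary intervention is found with $O(\epsilon^{-3})$ inexact equilibrium evaluations, each costing the players $O(\log(1/\epsilon))$ distributed steps in expectation.

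## 1. Introduction

Regulation by tolls, tariffs or quotas leads to a bilevel problem. At the low level, selfish players settle at an NE that depends on the regulator's decision $\theta\in\mathbb R^n$. At the high level, the regulator minimizes the resulting social cost $F(\theta)$. It usually has no formula for $F$ and can only observe the costs at approximate equilibria.

Du, Meng and Hu [1] studied this problem for $\mu$-strongly monotone games on a network. There $F$ is Lipschitz with a constant $L$ of order $1/\mu$. Their Theorem 1 makes the gradient of a smoothed cost at most $\epsilon$ after $O(n^3L^3\epsilon^{-4})$ evaluations, for a fixed smoothing radius. The purpose of that bound is $(\delta,\epsilon)$-stationarity in the sense of Goldstein [2,3]. A similar scheme for stochastic equilibrium constraints appears in [4].

Faster rates are now available for Lipschitz objectives. The online-to-nonconvex conversion [5] gives $O(nL^2\delta^{-1}\epsilon^{-3})$ function values [6]. This bound was recently extended to convex constraints by Buzaglo and Kornowski [7], up to a logarithm, and by Li, Tsuchiya and Yamanishi [8]. Recent zeroth-order methods for leader–follower problems [9,10] also work with a Lipschitz objective.

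Strong monotonicity fails for linear utilities, for bilinear interactions, and for primal–dual formulations of shared constraints. Without it, the social cost can jump, and a point with a tiny equilibrium residual can be far from every NE. Chen, Xu and Zhang [11] showed that bilevel problems with a merely convex lower level can be intractable for zero-respecting methods. Positive results typically assume an error bound, as in [11], or select an equilibrium by regularization, as in [12].

The starting point here is that a zeroth-order regulator already perturbs its prices at random, and that this perturbation creates an error bound. The qualitative background is classical: monotone maps are differentiable almost everywhere [13] and have locally bounded variation [14]. Quantitative relatives include integral bounds on the local oscillation of convex subdifferentials [15], the stability of randomly perturbed minimizers [16], and the smoothed analysis of zero-sum matrix games [17]. The present problem calls for a bound that covers nonpotential games on general convex sets, is linear in the residual, and is polynomial in the dimension. The contributions are as follows.

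i) The strong monotonicity assumption of [1] is replaced by a strictly weaker one (Assumption 2). It covers merely monotone games with priced actions, and games whose shared constraints are set by the regulator.

ii) Under this assumption, a game with Gaussian prices obeys, on average, the error bound of a strongly monotone game with an explicit modulus (Theorem 1). A restarted extragradient method then reaches residual $r$ in $O(\log(1/r))$ expected steps (Lemma 4).

iii) A feasible $(\delta,\epsilon)$-stationary intervention is found with $O(\epsilon^{-3})$ evaluations (Theorem 2 and Corollary 1). The mean-square rate of [1] for the smoothed gradient also survives (Corollary 2). To our knowledge, these are the first finite-time guarantees for this problem that allow a discontinuous social cost.

Section 2 states the problem and the smoothing tools. Section 3 presents the algorithms and results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

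*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbb B$ the closed unit ball. For a closed convex set $C$, $\Pi_C$ is the projection and $\mathrm N_C(x)$ the normal cone. The letters $Z,Z'$ denote independent standard Gaussian vectors, and $\varphi$ is their density. Write $a_+=\max\{a,0\}$ and $1/\infty=0$. A radius $\delta>0$ is fixed throughout.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

**Low-level game.** Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^{d_i}$ to minimize $f_i(x_i,x_{-i},\theta)$. Let $X=\prod_iX_i\subset\mathbb R^d$, and let $G(x,\theta)=\operatorname{col}\{\nabla_if_i(x,\theta)\}$ be the pseudo-gradient. For $r\ge0$, define
$$
S_r(\theta)=\{x\in X:\ \operatorname{dist}(0,\,G(x,\theta)+\mathrm N_X(x))\le r\}.
$$
Under the assumptions below, $S_0(\theta)$ is the set of NEs and is nonempty [18, Proposition 1.4.2 and Corollary 2.2.5].

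**High-level optimization.** With $f=\sum_if_i$, the regulator solves
$$
\min_{\theta\in\Theta}F(\theta),\qquad F(\theta):=\min_{x\in S_0(\theta)}f(x,\theta).
$$
The choice of the best NE is immaterial, because Theorem 1 shows that the NE is unique for almost every $\theta$. Put $\Theta_\delta=\Theta+\delta\mathbb B$.

**Assumption 1.**

i) The sets $X_i$ are nonempty, compact and convex, with $\|x\|\le B_X$ on $X$. The set $\Theta$ is nonempty, closed and convex.

ii) Each $f_i$ is convex and continuously differentiable in $x_i$.

iii) For $x,x'\in X$ and $\theta,\theta'\in\Theta_\delta$,
$$
|f(x,\theta)-f(x',\theta')|\le L_x\|x-x'\|+L_\theta\|\theta-\theta'\|.
$$

The constants in iii) refer to the sum, so they are at most $N$ times those of [1]. The proofs use nothing else about $f$.

**Assumption 2.**

i) For every $\theta\in\mathbb R^n$, $G(\cdot,\theta)$ is $l$-Lipschitz on $\mathbb R^d$ and monotone on $X$. For every $x\in X$, $G(x,\cdot)$ is $l_\theta$-Lipschitz.

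ii) For some $0\le m\le n$, the last $m$ coordinates of $\theta=(\psi,p)$ are prices: $G(x,\theta)=G_0(x,\psi)+Qp$ with $Q\in\mathbb R^{d\times m}$. There are $\mu\in(0,\infty]$ and $\Lambda\ge0$ such that, for all $\theta$ and all $x,x'\in X$,
$$
\|x-x'\|^2\le\frac1\mu\langle G(x,\theta)-G(x',\theta),x-x'\rangle+\Lambda^2\|Q^\top(x-x')\|^2. \tag{1}
$$

The entries of $Q^\top x$ are the priced quantities. Let $B_Y=\max_{x\in X}\|Q^\top x\|$.

**Remark 1.** Condition (1) holds in the following cases.

(a) Under Assumption 2 of [1], take $m=0$ and $\Lambda=0$.

(b) If $Q$ has rank $d$, take $\mu=\infty$ and $\Lambda=1/\sigma_{\min}(Q)$. Nothing beyond monotonicity is required.

(c) Suppose $Q\ne0$ and $G$ is $\mu_0$-strongly monotone along $\ker Q^\top$ at every point of $\mathbb R^d$. Write $x-x'=u+v$ with $u\in\ker Q^\top$ and $v\in\operatorname{range}Q$. The inner product in (1) is at least
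$$
\mu_0\|u\|^2-2l\|u\|\|v\|-l\|v\|^2\ge\tfrac{\mu_0}2\|u\|^2-(l+2l^2/\mu_0)\|v\|^2 .
$$
Hence (1) holds with $\mu=\mu_0/2$ and $\Lambda=(1+2l/\mu_0)/\sigma^+_{\min}(Q)$, where $\sigma^+_{\min}$ is the least positive singular value.

Some condition of this kind is needed. If $G\equiv0$, every profile is an NE and the players' response does not determine the social cost.

**Example 1.** Let $X_1=X_2=[-1,1]$, $f_1=\theta x_1$ and $f_2=x_2^2+x_1$. Then (1) holds with $Q=(1,0)^\top$, $\mu=2$ and $\Lambda=1$. At $\theta=0$ the NEs form a segment. Elsewhere $F(\theta)=-(1+\theta)\operatorname{sign}\theta$, so $F$ jumps at $0$.

**Assumption 3.** The directed communication graph of the players is strongly connected.

The maps $S_r$ have closed graphs and compact values. Therefore $F$ is lower semicontinuous on $\Theta_\delta$, the function $\operatorname{diam}S_r(\cdot)$ is upper semicontinuous, and $S_0$ has a Borel selection.

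### 2.2. Randomized smoothing

The analysis needs Gaussian queries and a kernel with compact support. Set $\sigma=\delta/(8\sqrt n)$, let $\varphi_*$ be the value of $\varphi$ on the sphere of radius $2\sqrt n$, and define
$$
\kappa(z)=c_n(\varphi(z)-\varphi_*)_+,\qquad \hat F(w)=\int F(w+\sigma z)\kappa(z)\,dz,
$$
where $c_n$ makes $\kappa$ a probability density. Thus $\hat F$ averages $F$ over a ball of radius $\delta/4$.

Since $F$ need not be Lipschitz, let $\partial_\delta F(\theta)$ be the closed convex hull of the proximal subgradients of $F$ at points $\theta'$ with $\|\theta'-\theta\|<\delta$. For Lipschitz $F$, this set is contained in the usual Goldstein subdifferential.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $\theta\in\Theta$ and $\|w-\theta\|\le\delta/2$.

i) One has $c_n\le4$. The function $\hat F$ is continuously differentiable near $w$, and
$$
\nabla\hat F(w)=\frac{c_n}\sigma\,\mathrm E\big[F(w+\sigma Z)\,Z\,\mathbf 1_{\{\|Z\|\le2\sqrt n\}}\big].
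$$

ii) One has $\nabla\hat F(w)\in\partial_\delta F(\theta)$.

*Proof.* See Appendix A.

## 3. Main results

For $\theta\in\Theta$, stationarity is measured by
$$
\mathcal R(\theta)=\operatorname{dist}\Big(0,\ \operatorname{conv}\{\nabla\hat F(w):\|w-\theta\|\le\delta/2\}+\mathrm N_\Theta(\theta)\Big).
$$
By Lemma 1,
$$
\operatorname{dist}\big(0,\partial_\delta F(\theta)+\mathrm N_\Theta(\theta)\big)\le\mathcal R(\theta). \tag{2}
$$
The left side is the constrained Goldstein residual of [7], extended to lower semicontinuous $F$. We call $\theta$ *$(\delta,\epsilon)$-stationary* when it is at most $\epsilon$. Bounding $\mathcal R$ is more informative, because $\nabla\hat F$ accounts for the jumps of $F$.

To estimate $\nabla\hat F(w)$, the regulator draws $Z$. If $\|Z\|>2\sqrt n$, it sets $g(w)=0$. Otherwise it announces $\theta^\pm=w\pm\sigma Z$, the players reach points $x^\pm\in S_r(\theta^\pm)$, and
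$$
g(w)=\frac{c_n}{2\sigma}\big(f(x^+,\theta^+)-f(x^-,\theta^-)\big)Z. \tag{3}
$$
Each announcement counts as one *evaluation*.

**Algorithm 1 (regulator).** The inputs are $\theta_0\in\Theta$, integers $K,T$, a stepsize $\alpha$ and a tolerance $r$. For $k=0,\dots,K-1$:

1. Set $U_k=(\Theta-\theta_k)\cap\frac\delta4\mathbb B$ and $u_1=0$.
2. For $t=1,\dots,T$, draw $s_t$ uniformly from $[0,1]$ and set
$$
w_t=\theta_k+s_tu_t,\qquad g_t=g(w_t),\qquad u_{t+1}=\Pi_{U_k}(u_t-\alpha g_t).
$$
3. Set $\bar g_k=\frac1T\sum_tg_t$ and $\bar\theta_k=\theta_k+u_k^*$, where $u_k^*$ minimizes $\langle\bar g_k,u\rangle$ over $U_k$.
4. Set $\theta_{k+1}=\theta_k+u_\tau$, with $\tau$ uniform in $\{1,\dots,T\}$.

Return $\bar\theta_k$ for a uniformly random $k$.

**Algorithm 2 (players).** The inputs are $\theta$, a tolerance $r>0$ and any $z\in X$. Write $G=G(\cdot,\theta)$, $r_j=2^{-j}lB_X$ and $j_*=\lceil(\log_2(lB_X/r))_+\rceil$. For $j=0,\dots,j_*$:

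1. Set $z_0=z$ and $e_0=0$.
2. For $t=0,1,\dots$, and until $\|e_{t+1}\|\le r_j$, compute
$$
\begin{aligned}
a_t&=\frac{tz_t+z_0}{t+1},&z_{t+1/2}&=a_t-\frac{t}{(t+1)l}e_t,\\
z_{t+1}&=\Pi_X\big(a_t-G(z_{t+1/2})/l\big),&\quad e_{t+1}&=l(a_t-z_{t+1})+G(z_{t+1})-G(z_{t+1/2}).
\end{aligned}
$$
3. Set $z=z_{t+1}$.

Return $z$.

**Remark 2.** Both building blocks are known. Algorithm 1 is the constrained online-to-nonconvex conversion of [7,8], including the final shift of [8], applied to a different estimator. Algorithm 2 restarts the fast extragradient method of [19] in the constrained form of [20]. Restarted anchoring under a growth condition appears in [21]. The new point is that no growth condition has to be assumed in the priced directions.

**Remark 3.** Each player updates its own block in Algorithm 2. One step requires the vectors $z_{t+1/2}$ and $z_{t+1}$ and the norms of the blocks of $e_{t+1}$. Under Assumption 3, each of these reaches all players by forwarding in at most $N-1$ communication rounds. The players do not need to know $\mu$, $\Lambda$ or $Q$.

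The first lemma describes what remains of Lipschitz continuity. Put
$$
L=L_\theta+L_xl_\theta/\mu,\qquad J_r=2L_x(\Lambda B_Y+r/\mu).
$$

**Lemma 2.** Let Assumptions 1 and 2 hold.

i) If $e\in G(x,\theta)+\mathrm N_X(x)$ and $e'\in G(x',\theta')+\mathrm N_X(x')$, then
$$
\|x-x'\|\le\frac{\|e-e'\|+l_\theta\|\theta-\theta'\|}\mu+\Lambda\|Q^\top(x-x')\|. \tag{4}
$$

ii) For each $r\ge0$ there is an $L$-Lipschitz function $\Phi_r:\mathbb R^n\to\mathbb R$ such that
$$
0\le f(x,\theta)-\Phi_r(\theta)\le J_r\qquad\text{for all }\theta\in\Theta_\delta,\ x\in S_r(\theta).
$$

*Proof.* See Appendix B.

The last term of (4) is not small pointwise. It is controlled on average through the following estimate.

**Lemma 3.** Let $A:\mathbb R^m\to\mathbb R^m$ be Borel and monotone, with $\|A\|\le B$. Then, for all $s>0$,
$$
\mathrm E\|A(Z+sZ')-A(Z)\|\le150\,B\sqrt m\,s.
$$

*Proof.* See Appendix C.

**Theorem 1.** Let Assumptions 1 and 2 hold. For any $\sigma>0$, define $\mu_\sigma$ by
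$$
\frac1{\mu_\sigma}=\frac5\mu+2000\,\frac{\Lambda^2B_Y\sqrt m}\sigma .
$$
Then, for all $w\in\mathbb R^n$ and $r\ge0$,
$$
\mathrm E\big[\operatorname{diam}S_r(w+\sigma Z)\big]\le r/\mu_\sigma. \tag{5}
$$
In particular, the NE is unique for almost every $\theta$.

*Proof.* See Appendix D.

**Remark 4.** The second term of $1/\mu_\sigma$ is sharp up to its constant. Take $m$ players with $f_i=p_ix_i$ and $X_i=[-1,1]$, so that $\mu=\infty$, $\Lambda=1$ and $B_Y=\sqrt m$. If some $|p_i|\le r$, then $\operatorname{diam}S_r(p)\ge2$. For $p=\sigma Z$ and $r\le\sigma/m$, this happens with probability at least $1-e^{-0.48mr/\sigma}\ge mr/(4\sigma)$. The left side of (5) is then at least $\frac12r\Lambda^2B_Y\sqrt m/\sigma$.

Because (5) is linear in $r$, every halving of the residual has the same bound on its expected cost.

**Lemma 4.** Let Assumptions 1–3 hold. Algorithm 2 returns a point of $S_r(\theta)$. If $\theta=w+\sigma Z$, its expected number of steps is at most
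$$
4+j_*(1+4l/\mu_\sigma),
$$
however the initial point is chosen.

*Proof.* See Appendix E.

From now on $\sigma=\delta/(8\sqrt n)$ again. Define
$$
b=\frac{8\sqrt n\,L_xr}{\sigma\mu_\sigma},\qquad V=8\sqrt n\,L+\frac{64\,nL_x\Lambda B_Y}\delta+b .
$$

**Lemma 5.** Let Assumptions 1 and 2 hold, and let $w\in\Theta$. For any choice of $x^\pm\in S_r(\theta^\pm)$ in (3), possibly depending on $Z$,
$$
\|\mathrm E\,g(w)-\nabla\hat F(w)\|\le b,\qquad \mathrm E\|g(w)\|^2\le V^2 .
$$

*Proof.* See Appendix F.

Let $\hat\Delta<\infty$ be an upper bound on $\hat F(\theta_0)-\inf_\Theta\hat F$. By Lemma 2, one may take $\hat\Delta=F(\theta_0)-\inf_\Theta F+L\delta/2+2J_0$ whenever $F$ is bounded below on $\Theta$. The main result follows.

**Theorem 2.** Let Assumptions 1–3 hold, and run Algorithm 1 with $\alpha=\delta/(4V\sqrt T)$. Then every $\bar\theta_k$ lies in $\Theta$, and
$$
\frac1K\sum_{k=0}^{K-1}\mathrm E\,\mathcal R(\bar\theta_k)\le\frac{4\hat\Delta}{\delta K}+\frac{2V}{\sqrt T}+2b. \tag{6}
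$$

*Proof.* See Appendix G.

**Corollary 1.** In Theorem 2, let $0<\epsilon\le\min\{\hat\Delta/\delta,\,V-b\}$. Choose $r$ so that $b=\epsilon/6$, and take $K=\lceil12\hat\Delta/(\delta\epsilon)\rceil$ and $T=\lceil36V^2/\epsilon^2\rceil$. The output $\bar\theta$ satisfies
$$
\mathrm E\operatorname{dist}\big(0,\partial_\delta F(\bar\theta)+\mathrm N_\Theta(\bar\theta)\big)\le\mathrm E\,\mathcal R(\bar\theta)\le\epsilon .
$$
The number of evaluations is
$$
O\!\left(\frac{\hat\Delta}{\delta\epsilon^3}\Big(nL^2+\frac{n^2L_x^2\Lambda^2B_Y^2}{\delta^2}\Big)\right), \tag{7}
$$
and the expected number of steps of Algorithm 2 per evaluation is
$$
O\!\left(\Big(1+\frac l\mu+\frac{l\Lambda^2B_Y\sqrt{mn}}\delta\Big)\log\Big(2+\frac{nlB_XL_x}{\mu_\sigma\delta\epsilon}\Big)\right). \tag{8}
$$
The hidden constants are absolute.

*Proof.* Each term of (6) is at most $\epsilon/3$, and (2) gives the first claim. There are at most $2KT$ evaluations, which gives (7). Lemma 4 gives (8). ∎

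Theorem 1 of [1] bounds the mean square of the smoothed gradient itself. The estimator (3) yields such a bound too, through the standard projected minibatch method [22].

**Corollary 2.** Let Assumptions 1–3 hold, and put $H=4L/\sigma+12J_0/\sigma^2$. Let $\theta_{k+1}=\Pi_\Theta(\theta_k-\bar g_k/(2H))$, where $\bar g_k$ averages $T$ estimates $g(\theta_k)$ with independent draws of $Z$. Then
$$
\frac1K\sum_{k=1}^K\mathrm E\operatorname{dist}^2\big(0,\nabla\hat F(\theta_k)+\mathrm N_\Theta(\theta_k)\big)\le\frac{18H\hat\Delta}K+\frac{22V^2}T+22b^2 .
$$

*Proof.* See Appendix H.

**Remark 5.** With $T=K$ and $b^2=1/K$, the bound of Corollary 2 is $O(M^{-1/2})$ after $M=2K^2$ evaluations, each taking $O(\log M)$ expected steps. These are the orders obtained in [1] under strong monotonicity. Corollary 1 improves the accuracy exponent from $\epsilon^{-4}$ to $\epsilon^{-3}$ for the Goldstein criterion.

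**Remark 6.** For $\Lambda=0$, (7) is the bound of [6–8], so no new rate is claimed for well-conditioned strongly monotone games. The gain arises when the modulus $\mu_{\rm full}$ of ordinary strong monotonicity is small or zero. Combining [6–8] with an optimal equilibrium solver gives a bound of order $\mu_{\rm full}^{-2}$ on the evaluations and $\mu_{\rm full}^{-1}$ on the steps per evaluation. Neither (7) nor (8) involves $\mu_{\rm full}$. The cost of admitting jumps is the second term of (7), and we do not know whether it is necessary.

## 4. Examples

The following examples are verified analytically. No simulations are reported.

**Electric vehicle charging.** The test problem of [1], with a common sensitivity $\lambda>0$ and $N\ge2$ residents, has costs
$$
f_i=c_i(x_i-d_i)^2+a_ix_i+\lambda(x_i-\bar x)^2+\beta x_i\theta,
$$
where $\bar x$ is the average consumption, $\beta>0$, and the price $\theta$ lies in an interval. For $h=x-x'$,
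$$
\langle G(x,\theta)-G(x',\theta),h\rangle=2\sum_ic_ih_i^2+2\lambda\Big(1-\frac1N\Big)\Big(\|h\|^2-\frac{(\mathbf 1^\top h)^2}N\Big).
$$
Taking $h=\mathbf 1$ shows that $\mu_{\rm full}\le2\max_ic_i$. The earlier bounds therefore diverge as the utilities become linear.

In contrast, (1) holds for all $c_i\ge0$ with $Q=\beta\mathbf 1$, $\mu=2\lambda(1-1/N)$ and $\Lambda=1/(\beta\sqrt N)$. Here $\Lambda B_Y\le B_X$. A single scalar price thus gives bounds that stay finite as $c_i\downarrow0$ and remain valid at $c_i=0$.

**Quotas.** Suppose the players of a $\mu$-strongly monotone game share constraints $Cx\le p$, and the regulator sets $p\in\mathbb R^m$. Add a player who chooses multipliers $\nu\in[0,\bar\nu]^m$. The extended pseudo-gradient is
$$
\big(G(x)+C^\top\nu,\ p-Cx\big).
$$
It is never strongly monotone, but it satisfies (1) with $Q=(0,I)^\top$, the original $\mu$, and $\Lambda=1$. If the box contains a Lagrange multiplier for each quota in $\Theta_\delta$, the $x$-part of every NE is the variational equilibrium. Corollary 1 then applies without any assumption that the multipliers are unique.

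**Arbitrary monotone games.** Suppose that Assumption 2-ii) fails, but the regulator can levy small exploratory charges $\rho\,p_i^\top x_i$, excluded from the social cost. Append $p\in\mathbb R^d$ to the intervention and use the feasible set $\Theta\times\{0\}$. Then (1) holds with $Q=\rho I$, $\mu=\infty$ and $\Lambda=1/\rho$, and $\Lambda B_Y\le B_X$.

The bound (7), with $n+d$ in place of $n$, is independent of $\rho$. The bound (8) grows like $1/\rho$ up to a logarithm. The output carries no charge. Its stationarity refers to the enlarged problem, so it involves games with charge vectors of norm at most $\rho\delta$.

## 5. Conclusion

Random perturbation of prices can replace strong monotonicity in the priced directions. It gives an error bound on average, lets the players reach high accuracy in logarithmically many expected steps, and yields an $\epsilon^{-3}$ bound for the regulator even when the social cost is discontinuous. The best dependence on $\delta$ in the presence of jumps remains open, as does the extension to interventions that act nonlinearly on the degenerate directions.

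## Appendix A. Proof of Lemma 1

i) By Markov's inequality, $\|Z\|^2\le2n$ with probability at least $1/2$. On this event, $1-\varphi_*/\varphi(Z)\ge1-e^{-n}$. Hence $1/c_n\ge(1-e^{-1})/2>1/4$.

The kernel is Lipschitz with compact support, and $\nabla\kappa(z)=-c_nz\varphi(z)\mathbf 1_{\{\|z\|\le2\sqrt n\}}$ almost everywhere. The function $F$ is Borel and locally bounded on $\Theta_\delta$. Differentiating
$$
\hat F(w)=\sigma^{-n}\int F(\theta')\,\kappa\big((\theta'-w)/\sigma\big)\,d\theta'
$$
gives the formula. The gradient is continuous because translations are continuous in $L^1$.

ii) We use the mean value inequality [23, Chapter 3, Section 2]. It states that if $h$ is lower semicontinuous, $h(a)$ is finite and $c<h(a')-h(a)$, then every neighborhood of the segment $[a,a']$ contains a point with a proximal subgradient $\zeta$ satisfying $\langle\zeta,a'-a\rangle>c$.

Suppose $\nabla\hat F(w)\notin\partial_\delta F(\theta)$. By separation, there are $v$ and $c<\langle\nabla\hat F(w),v\rangle$ with $\langle\zeta,v\rangle\le c$ for all $\zeta\in\partial_\delta F(\theta)$. Apply the mean value inequality to $F$, extended by $+\infty$ outside $\Theta_\delta$. It gives $F(a+tv)-F(a)\le tc$ whenever $t>0$ and $[a,a+tv]$ lies in the open $\delta$-ball about $\theta$.

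For small $t$, this covers every $a\in w+\frac\delta4\mathbb B$. Averaging against $\kappa$ and letting $t\downarrow0$ gives $\langle\nabla\hat F(w),v\rangle\le c$, a contradiction. ∎

## Appendix B. Proof of Lemma 2

i) Monotonicity of $\mathrm N_X$ and Lipschitz continuity in $\theta$ give
$$
\langle G(x,\theta)-G(x',\theta),x-x'\rangle\le\big(\|e-e'\|+l_\theta\|\theta-\theta'\|\big)\|x-x'\|.
$$
Insert this in (1). For nonnegative numbers, $a^2\le a_1a+a_2^2$ implies $a\le a_1+a_2$, and (4) follows.

ii) By (4) and Assumption 1,
$$
|f(x,\theta)-f(x',\theta')|\le L\|\theta-\theta'\|+J_r
$$
whenever $\theta,\theta'\in\Theta_\delta$, $x\in S_r(\theta)$ and $x'\in S_r(\theta')$. Hence
$$
\Phi_r(\theta)=\inf\{f(x',\theta')+L\|\theta-\theta'\|:\ \theta'\in\Theta_\delta,\ x'\in S_r(\theta')\}
$$
is finite and $L$-Lipschitz, and it satisfies both claimed inequalities. ∎

## Appendix C. Proof of Lemma 3

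Assume $B>0$ and put $a=1/\sqrt m\le1$. If $s>a$, the trivial bound $2B$ suffices, so let $s\le a$. Mollification preserves monotonicity and the bound $B$, and the mollified maps converge to $A$ almost everywhere. Both $Z$ and $Z+sZ'$ have densities. By dominated convergence, we may therefore assume that $A$ is smooth.

*Step 1: a weighted bound on the Jacobian.* We show that every smooth monotone $A$ with $\|A\|\le B$ satisfies
$$
\mathrm E\big[\|DA(Z)\|_F\,e^{a\|Z\|}\big]\le e^5B\sqrt m. \tag{9}
$$
The idea of bounding $DA$ by the volume of the image of $I+\lambda A$ comes from [14].

Let $\lambda=a/B$ and $\Psi(z)=z+\lambda A(z)$. The map $\Psi$ is strongly monotone, hence injective. The matrix $M=DA(z)$ satisfies $M+M^\top\succeq0$, so
$$
\det(I+\lambda M)^2=\det\big(I+\lambda(M+M^\top)+\lambda^2M^\top M\big)\ge\det(I+\lambda^2M^\top M)\ge\lambda^2\|M\|_F^2 .
$$
For $q=\Psi(z)$ we have $\|q-z\|\le a$. Thus $\|z\|\le\|q\|+a$ and $\|z\|^2\ge\|q\|^2-2a\|q\|$, which give
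$$
\varphi(z)e^{a\|z\|}\le\varphi(q)e^{2a\|q\|+a^2}.
$$
The change of variables $q=\Psi(z)$ now yields
$$
\lambda\,\mathrm E\big[\|DA(Z)\|_Fe^{a\|Z\|}\big]\le e^{a^2}\,\mathrm E\,e^{2a\|Z\|}\le e^{a^2+2a\sqrt m+2a^2}\le e^5 .
$$
The middle inequality uses $\mathrm E\|Z\|\le\sqrt m$ and the Gaussian concentration bound $\mathrm E\,e^{t(h(Z)-\mathrm Eh(Z))}\le e^{t^2/2}$ for 1-Lipschitz $h$ [24]. This proves (9).

*Step 2: integration along the perturbation.* Fix $t\in[0,s]$ and put
$$
\gamma=\sqrt{1+t^2},\qquad W=(Z+tZ')/\gamma,\qquad W'=(Z'-tZ)/\gamma .
$$
Then $W$ and $W'$ are independent standard Gaussians, and $Z'=(tW+W')/\gamma$. The map $A_t(z)=A(\gamma z)$ is monotone and bounded by $B$. Moreover,
$$
\frac d{dt}A(Z+tZ')=\gamma^{-2}DA_t(W)(tW+W').
$$
Given $W$, the expected norm of this vector is at most
$$
\|DA_t(W)\|_F(t\|W\|+1)\le\|DA_t(W)\|_F\,e^{a\|W\|}.
$$
Apply (9) to $A_t$, integrate over $t\in[0,s]$, and use $e^5<150$. ∎

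## Appendix D. Proof of Theorem 1

It suffices to treat $r>0$, since $S_0\subset S_r$. If $m=0$ or $\Lambda=0$, then (4) gives $\operatorname{diam}S_r\le2r/\mu$. Assume therefore that $m\ge1$ and $\Lambda>0$.

Condition on the coordinates $\psi$ and suppress them. The price $p$ is Gaussian with some mean $\bar p$ and covariance $\sigma^2I$. Fix a Borel selection $x(p)\in S_0(p)$ and put $y(p)=Q^\top x(p)$. Introduce an auxiliary perturbation $v=sZ'$, independent of $p$, with
$$
s=6\Lambda r .
$$
Write $x=x(p)$, $y=y(p)$, $x'=x(p+v)$ and $y'=y(p+v)$. Set
$$
q=\langle v,y-y'\rangle,\qquad \Gamma=\Lambda^2B_Y\sqrt m/\sigma .
$$

*Step 1: exact equilibria at nearby prices.* The two equilibrium conditions and monotonicity give
$$
0\le\langle G_0(x)-G_0(x'),x-x'\rangle\le q. \tag{10}
$$
This holds for every $p$ and $v$, so $-y(\cdot)$ is monotone.

Let $P=p+v$. We have $\mathrm E\langle v,y\rangle=0$ and $\mathrm E[v\mid P]=s^2(P-\bar p)/(\sigma^2+s^2)$. Hence
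$$
\mathrm E\,q\le\frac{s^2B_Y\,\mathrm E\|P-\bar p\|}{\sigma^2+s^2}\le\frac{s^2B_Y\sqrt m}\sigma=36r^2\Gamma. \tag{11}
$$
Lemma 3, applied to $z\mapsto-y(\bar p+\sigma z)$ with $s/\sigma$ in place of $s$, gives $\Lambda\,\mathrm E\|y-y'\|\le900r\Gamma$. By (1) and (10),
$$
\|x-x'\|\le\sqrt{q/\mu}+\Lambda\|y-y'\|\le\frac r{2\mu}+\frac q{2r}+\Lambda\|y-y'\|.
$$
Therefore
$$
\mathrm E\|x-x'\|\le\frac r{2\mu}+918r\Gamma. \tag{12}
$$

*Step 2: exact equilibria control all approximate ones.* Fix $p$ and any $\tilde x\in S_r(p)$, and put $\tilde y=Q^\top\tilde x$. Choose $e\in G_0(\tilde x)+Qp+\mathrm N_X(\tilde x)$ with $\|e\|\le r$. Monotonicity of $G_0+\mathrm N_X$ at $\tilde x$ and $x'$ gives $\langle e+Qv,\tilde x-x'\rangle\ge0$. Thus $\langle v,y'-\tilde y\rangle\le r\|\tilde x-x'\|$, and
$$
\langle v,y-\tilde y\rangle\le q+r\|\tilde x-x\|+r\|x-x'\|.
$$
The right side is nonnegative, so it also bounds the positive part of the left side. The vector $y-\tilde y$ does not depend on $v$. Hence
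$$
\mathrm E_v\langle v,y-\tilde y\rangle_+=\frac s{\sqrt{2\pi}}\|y-\tilde y\|\ge2\Lambda r\|y-\tilde y\|,
$$
and consequently
$$
2\Lambda\|y-\tilde y\|\le\frac{\mathrm E_vq}r+\|\tilde x-x\|+\mathrm E_v\|x-x'\|.
$$
By (4), $2\|\tilde x-x\|\le2r/\mu+2\Lambda\|y-\tilde y\|$. Combining the two inequalities gives
$$
\|\tilde x-x\|\le\frac{2r}\mu+\frac{\mathrm E_vq}r+\mathrm E_v\|x-x'\|. \tag{13}
$$

*Step 3: averaging.* The right side of (13) does not depend on $\tilde x$, so twice its value bounds $\operatorname{diam}S_r(p)$. By (11) and (12),
$$
\mathrm E\operatorname{diam}S_r(p)\le\frac{5r}\mu+1908r\Gamma\le\frac r{\mu_\sigma}.
$$
Averaging over $\psi$ proves (5). The case $r=0$ gives uniqueness almost everywhere, since the Gaussian density is positive. ∎

## Appendix E. Proof of Lemma 4

Consider one stage. We include the potential argument of [19,20] for completeness. The optimality condition of the projection shows that $e_t\in G(z_t)+\mathrm N_X(z_t)$ for $t\ge1$. Put $E_t=te_t$ and $h=(t+1)l(a_t-z_{t+1})$. The definition of $a_t$ gives
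$$
t(z_{t+1}-z_t)=z_0-z_{t+1}-h/l,\qquad (t+1)(z_{t+1}-z_t)=z_0-z_t-h/l .
$$
By monotonicity, $t(t+1)\langle e_{t+1}-e_t,z_{t+1}-z_t\rangle\ge0$ for all $t\ge0$. Substituting the two identities yields
$$
\langle E_{t+1},z_{t+1}-z_0\rangle-\langle E_t,z_t-z_0\rangle\le-\frac1l\langle E_{t+1}-E_t,h\rangle .
$$
Lipschitz continuity gives
$$
\|E_{t+1}-h\|\le(t+1)l\|z_{t+1}-z_{t+1/2}\|=\|h-E_t\|,
$$
that is, $\|E_{t+1}\|^2-\|E_t\|^2\le2\langle E_{t+1}-E_t,h\rangle$.

Hence $\|E_t\|^2/(2l)+\langle E_t,z_t-z_0\rangle$ is nonincreasing, and it vanishes at $t=0$. For any NE $x^*$ we have $\langle E_t,z_t-x^*\rangle\ge0$. It follows that $\|E_t\|^2\le2l\langle E_t,z_0-x^*\rangle$, so
$$
\|e_t\|\le2l\|z_0-x^*\|/t. \tag{14}
$$

By (14), every stage terminates, and stage $0$ takes at most four steps. Stage $j\ge1$ starts in $S_{r_{j-1}}(\theta)$, which also contains $x^*$. It therefore takes at most
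$$
1+2l\operatorname{diam}S_{r_{j-1}}(\theta)/r_j
$$
steps. By Theorem 1, the expectation of this quantity is at most $1+4l/\mu_\sigma$. Summing over the stages gives the bound. The output lies in $S_r(\theta)$ because $r_{j_*}\le r$. ∎

## Appendix F. Proof of Lemma 5

If $f(x^\pm,\theta^\pm)$ is replaced by $F(\theta^\pm)$ in (3), the mean is $\nabla\hat F(w)$, by Lemma 1 and the symmetry of $Z$. On the event $\|Z\|\le2\sqrt n$, both queries lie in $\Theta_\delta$, and
$$
|f(x^\pm,\theta^\pm)-F(\theta^\pm)|\le L_x\operatorname{diam}S_r(\theta^\pm).
$$
By Theorem 1, the bias is at most
$$
\frac4{2\sigma}\cdot2\sqrt n\cdot\frac{2L_xr}{\mu_\sigma}=b .
$$

Let $h(Z)=\Phi_r(w+\sigma Z)-\Phi_r(w-\sigma Z)$. This function is odd and $2\sigma L$-Lipschitz. The Gaussian Poincaré inequality [24] bounds its variance by the square of its Lipschitz constant, so $\mathrm E\,h(Z)^2\le4\sigma^2L^2$. By Lemma 2,
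$$
\|g(w)\|\le\frac{4\sqrt n}\sigma\big(|h(Z)|+J_r\big).
$$
Therefore
$$
\big(\mathrm E\|g(w)\|^2\big)^{1/2}\le8\sqrt n\,L+\frac{8\sqrt n\,L_x}\sigma\Big(\Lambda B_Y+\frac r\mu\Big)\le V,
$$
where the last step uses $\sigma=\delta/(8\sqrt n)$ and $1/\mu\le1/\mu_\sigma$. ∎

## Appendix G. Proof of Theorem 2

The argument follows [7,8], with the bias included. Put $D=\delta/4$. By convexity, all the points $\theta_k$, $w_t$ and $\bar\theta_k$ lie in $\Theta$. Lemma 5 applies conditionally on the past and on $w_t$. Define
$$
\mathcal C_k=-\langle\bar g_k,u_k^*\rangle/D\ge0 .
$$

*Descent.* Nonexpansiveness of $\Pi_{U_k}$ gives, for every $u\in U_k$,
$$
\sum_{t=1}^T\langle g_t,u_t-u\rangle\le\frac{D^2}{2\alpha}+\frac\alpha2\sum_{t=1}^T\|g_t\|^2 .
$$
This holds on every sample path, so we may take $u=u_k^*$. Since $s_t$ and $\tau$ are uniform,
$$
\begin{aligned}
\mathrm E[\hat F(\theta_{k+1})-\hat F(\theta_k)]&=\frac1T\sum_t\mathrm E\langle\nabla\hat F(w_t),u_t\rangle\\
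&\le\frac1T\sum_t\mathrm E\langle g_t,u_t\rangle+Db\\
&\le-D\,\mathrm E\,\mathcal C_k+\frac{DV}{\sqrt T}+Db .
\end{aligned}
$$
Summing over $k$ gives
$$
\frac1K\sum_k\mathrm E\,\mathcal C_k\le\frac{\hat\Delta}{DK}+\frac V{\sqrt T}+b. \tag{15}
$$

*Stationarity.* The set $\Theta-\theta_k$ contains $0$, which is interior to $D\mathbb B$. The normal cone sum rule therefore applies at $u_k^*$. It gives
$$
-\bar g_k=\nu+\lambda u_k^*,\qquad \nu\in\mathrm N_\Theta(\bar\theta_k),\quad\lambda\ge0,
$$
with $\lambda=0$ unless $\|u_k^*\|=D$. Since $\theta_k\in\Theta$, we have $\langle\nu,u_k^*\rangle\ge0$. Hence $D\mathcal C_k\ge\lambda D^2$, and $\|\bar g_k+\nu\|=\lambda D\le\mathcal C_k$.

Every $w_t$ is within $2D=\delta/2$ of $\bar\theta_k$. Thus
$$
\mathcal R(\bar\theta_k)\le\mathcal C_k+\Big\|\frac1T\sum_t\big(g_t-\nabla\hat F(w_t)\big)\Big\|.
$$
Each summand is a martingale difference with second moment at most $V^2$, plus a bias of norm at most $b$. The last norm therefore has expectation at most $V/\sqrt T+b$. Together with (15), this proves (6). ∎

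## Appendix H. Proof of Corollary 2

We first show that $\nabla\hat F$ is $H$-Lipschitz on $\Theta$. For unit vectors $e,e'$, one has $\int|\partial_e\kappa|\le c_n\le4$. The distributional derivative $\partial_{e'}\partial_e\kappa$ is a measure with two parts:

- Its density on the ball $2\sqrt n\,\mathbb B$ is $c_n(\langle z,e\rangle\langle z,e'\rangle-\langle e,e'\rangle)\varphi(z)$, with total variation at most $2c_n$.
- Its part on the boundary sphere has total variation at most $c_n\varphi_*\operatorname{vol}(2\sqrt n\,\mathbb B)\le c_n$. This uses $\mathrm E|\langle u,e\rangle\langle u,e'\rangle|\le1/n$ for a uniform unit vector $u$.

The total variation is therefore at most $12$. By Lemma 2, $F=\Phi_0+F_1$ on $\Theta_\delta$ with $0\le F_1\le J_0$. For the smoothing of $\Phi_0$, put one derivative on $\Phi_0$ and one on $\kappa$. For the smoothing of $F_1$, put both on $\kappa$. This gives the Lipschitz constant $4L/\sigma+12J_0/\sigma^2=H$.

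Let $d_k=\theta_{k+1}-\theta_k$ and $\zeta_k=\bar g_k-\nabla\hat F(\theta_k)$. The vector $\nu_k=-\bar g_k-2Hd_k$ lies in $\mathrm N_\Theta(\theta_{k+1})$, so $\langle\bar g_k,d_k\rangle\le-2H\|d_k\|^2$. The descent lemma and Young's inequality give
$$
\hat F(\theta_{k+1})\le\hat F(\theta_k)-H\|d_k\|^2+\frac{\|\zeta_k\|^2}{2H}.
$$
Also $\|\nabla\hat F(\theta_{k+1})+\nu_k\|\le3H\|d_k\|+\|\zeta_k\|$. Therefore
$$
\|\nabla\hat F(\theta_{k+1})+\nu_k\|^2\le18H\big(\hat F(\theta_k)-\hat F(\theta_{k+1})\big)+11\|\zeta_k\|^2 .
$$
By Lemma 5, $\mathrm E\|\zeta_k\|^2\le2V^2/T+2b^2$. Taking expectations and averaging over $k$ completes the proof. ∎

## References

[1] K. Du, M. Meng, X. Hu, Social optimization in noncooperative games under high-level regulation, arXiv:2503.17100, 2025.

[2] A. A. Goldstein, Optimization of Lipschitz continuous functions, Mathematical Programming 13 (1977) 14–22.

[3] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, ICML, 2020.

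[4] S. Cui, U. V. Shanbhag, F. Yousefian, Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs, Mathematical Programming 198 (2023).

[5] A. Cutkosky, H. Mehta, F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, ICML, 2023.

[6] G. Kornowski, O. Shamir, An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization, Journal of Machine Learning Research 25 (2024).

[7] G. Buzaglo, G. Kornowski, Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints, arXiv:2610.13787, 2026.

[8] M. Li, T. Tsuchiya, K. Yamanishi, Composite online-to-nonconvex conversion with optimal oracle complexity, arXiv:2610.12328, 2026.

[9] M. Fischer, D. Paccagnan, Black-box followers, white-box leaders: partial zeroth-order methods for MPECs, arXiv:2605.16685, 2026.

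[10] S. Masiha, S. Elahi, N. Kiyavash, P. Thiran, Zeroth-order Stackelberg control in combinatorial congestion games, arXiv:2602.23277, 2026.

[11] L. Chen, J. Xu, J. Zhang, On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis, COLT, 2024.

[12] S. Cianchi, A. Sanjab, S. Grammatico, Induced Stackelberg equilibrium seeking via iterative Tikhonov regularization, arXiv:2604.26746, 2026.

[13] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, Journal of Functional Analysis 22 (1976).

[14] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Mathematische Zeitschrift 230 (1999).

[15] G. Carlier, A. Delalande, Q. Mérigot, Quantitative stability of the pushforward operation by an optimal transport map, Foundations of Computational Mathematics, published online 2024.

[16] A. S. Suggala, P. Netrapalli, Online non-convex learning: following the perturbed leader is optimal, ALT, 2020.

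[17] I. Anagnostides, T. Sandholm, Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, NeurIPS, 2024.

[18] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[19] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, NeurIPS, 2021.

[20] Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, ICML, 2024.

[21] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[22] S. Ghadimi, G. Lan, H. Zhang, Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization, Mathematical Programming 155 (2016).

[23] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, 1998.

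[24] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
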